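# Clipped Local Rademacher Complexity: Risk bounds of smaller order from unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled samples can lower the order of a local risk bound. For countable classes of $[0,1]$-valued hypotheses and bounded Lipschitz losses, we prove a fully empirical bound, uniform over the class, in which the Rademacher Complexity appears only at the total sample size. The number of labels multiplies only a Gaussian width, taken after an $L_1$ approximation, and confidence terms. In binary classification the new fixed point is at most a universal constant times the classical one. For a suitable class, with $n$ labels and $n^2$ inputs, it is $O(1/n)$, while every bound of the classical form needs a constant additive term. The universal constants are not evaluated, and no computational efficiency is claimed.

**Keywords:** Statistical learning theory; Local Rademacher Complexity; Unlabeled samples; Generic chaining

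## 1. Introduction

A risk bound certifies the error of a model that was chosen after seeing the data. Local bounds do so by measuring the complexity of the models with small error (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Up to constants and confidence terms, they state that every hypothesis $h$ satisfies

$$L(h)\le \frac{K}{K-1}\hat L_{n_l}(h)+Kr^*, \tag{1}$$

where $K>1$ and $r^*$ is the fixed point of a Local Rademacher Complexity on $n_l$ labeled samples. Building on Anguita, Ghio, Oneto, and Ridella (2011), Oneto, Ghio, Ridella, and Anguita (2015) sharpened this bound with unlabeled samples. The complexity being estimated, however, is still that of $n_l$ points. A term of this kind also remains in offset bounds (Kanade, Rebeschini, & Vaškevičius, 2024; Liang, Rakhlin, & Sridharan, 2015) and in transductive ones (Tolstikhin, Blanchard, & Kloft, 2014; Yang, 2026).

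More is possible when the input distribution is known, since one can then learn on a cover of the class (Benedek & Itai, 1991; Zhivotovskiy, 2017). Covers and disagreement probabilities can also be estimated from unlabeled data (Balcan & Blum, 2010; Kääriäinen, 2005). Dughmi and Pour (2026) study the error rates that such data can certify in realizable classification.

The results closest to ours are those of Bartl and Mendelson (2025) and Mendelson (2026). They replace Rademacher Complexities by Gaussian widths, by chaining robust mean estimators. They require an oracle for the $L_2$ distances within the class, and an $L_4$–$L_2$ norm equivalence whose constant degenerates for nearby classifiers. Their guarantees are expressed through population quantities.

Here we obtain, for bounded Lipschitz losses, a bound that is computed from finitely many samples and needs neither assumption. It rests on a new quantity, the *Clipped Rademacher Complexity*. With $n_u$ unlabeled samples, this quantity is at most of order

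$$\frac{\text{Gaussian width}}{\sqrt{n_l}}+\text{Rademacher Complexity on about } n_l+n_u \text{ points},$$

and it is never of larger order than the Rademacher Complexity on $n_l$ points.

The work has three parts. Section 3 constructs the bound $B$. For binary labels and the absolute loss it satisfies, with probability at least $1-3e^{-x}$ and for all $h$,

$$L(h)\le B(h)\le \Big(1+\frac1K\Big)L(h)+cK\Big(r+\frac{x}{n_l}\Big),$$

where $r$ is the fixed point of the new complexity and $c$ is universal. Section 4 proves the comparisons above, and hence $r\le cr^*$. Section 5 gives lower bounds for binary classification and shows that the gain can be of order $n_l$. It also shows that no bound of the form (1) can achieve this gain, so the empirical error has to be replaced by another estimator.

The improvement concerns the order of the bound. Without unlabeled samples we recover the classical order for every bounded loss, but we do not improve the numerical constants of Oneto et al. (2015).

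## 2. The learning framework

Let $(X,Y)$ have distribution $\mu$ on $\mathcal X\times\mathcal Y$. We observe $n=n_l$ labeled and $n_u\ge0$ unlabeled samples, all independent. The class $\mathcal H$ is a countable set of measurable functions $h:\mathcal X\to[0,1]$. The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument.

Write $P$ for the expectation, $P_M$ for the average over $M$ samples, and $\ell_h=\ell(h(X),Y)$. The empirical error on the labeled samples is $\hat L_n(h)$, and

$$L(h)=P\ell_h,\quad L^*=\inf_{h\in\mathcal H}L(h),\quad \mathcal E(h)=L(h)-L^*,\quad \mathcal H(\rho)=\{h:\mathcal E(h)\le\rho\}.$$

Two cases connect this setting with (1).

- **Case I.** $\mathcal Y=\{0,1\}$ and $\ell(a,y)=|a-y|$. This includes the 0–1 loss.
- **Case II.** The loss is an arbitrary $[0,1]$-valued one, and $n_u=0$. We then regard $(X,Y)$ as the input and $\ell_h$ as the hypothesis, with the loss $(a,y)\mapsto a$.

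In both cases a set of hypotheses has the same Rademacher Complexity as its set of losses, and

$$P(h-g)^2\le L(h)+L(g)\qquad\text{for all }h,g\in\mathcal H. \tag{2}$$

Put $k=\lfloor (n_l+n_u)/n_l\rfloor$ and $N=kn$. We form $n$ *groups*, each with one labeled and $k-1$ unlabeled samples, and shuffle each group at random. Equivalently, we draw $N$ independent pairs $(X_i,Y_i)$, and in each group the label is revealed at one independent, uniformly chosen position.

The letter $c$ denotes a universal constant that may change from line to line. Constants with a subscript are fixed.

### 2.1. Definitions

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

**Definition 2.1.** The Rademacher Complexity of a class $\mathcal F$ on $M$ points is

$$\hat R_M(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1M\sum_{i=1}^M\sigma_if(X_i),\qquad R_M(\mathcal F)=\mathbb E\hat R_M(\mathcal F).$$

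The same notation applies to functions of $(X,Y)$. We omit the factor 2 used by Oneto et al. (2015).

**Definition 2.2.** The Clipped Rademacher Complexity of $A\subseteq\mathcal H$ on $m$ groups, containing $M=km$ inputs, is

$$\hat C_m(A)=\inf_{a\in\mathbb R^{A\times M}}\ \mathbb E_\sigma\sup_{h\in A}\frac1M\sum_{i=1}^M\Big[\sqrt k\,\sigma_ia_{h,i}+|h(X_i)-a_{h,i}|\Big]. \tag{3}$$

Its expectation is $C_m(A)$. The empty set has complexity zero.

No label enters (3). For finite $A$, it is the value of a convex program.

**Definition 2.3.** Let $\hat D_m(A)^2=\sup_{h,g\in A}P_M(h-g)^2$ and $D(A)^2=\sup_{h,g\in A}P(h-g)^2$. For $x\ge1$ put

$$\hat W_m(A,x)=\hat C_m(A)+\hat D_m(A)\sqrt{\frac xm}+\frac xm,\qquad W_m(A,x)=C_m(A)+D(A)\sqrt{\frac xm}+\frac xm.$$

Adding a constant to $x$ changes these quantities by at most a constant factor. We use this to turn failure probabilities $ce^{-x}$ into $e^{-x}$.

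**Definition 2.4.** The Gaussian width $\omega(V)$ of a subset $V$ of a Hilbert space is the supremum, over finite subsets of $V$, of the expected maximum of the isonormal Gaussian process.

**Definition 2.5** (Bartlett et al., 2005). A positive, non-decreasing function $\psi$ on $(0,\infty)$ is sub-root if $\psi(\rho)/\sqrt\rho$ is non-increasing.

The published results used below are stated as (A1)–(A8) in Appendix A.

## 3. Clipped Local Rademacher Complexity error bound

The proof has three steps. Lemmas 3.1 and 3.2 show that the new complexity is self-bounding, so that it can be estimated from one sample. Theorem 3.3 shows that it controls the estimation of error differences on a fixed set of hypotheses. Theorem 3.4, the main result, applies this estimate to a shrinking sequence of sets.

**Lemma 3.1.** *Let $A\subseteq\mathcal H$ be nonempty, $m\le n$ and $M=km$.*

1. *$\hat C_m(A)$ is monotone in $A$ and equals the supremum of its values on finite subsets.*
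2. *$\hat R_M(A)\le\hat C_m(A)\le\sqrt k\,\hat R_M(A)$.*
3. *$Z=M\hat C_m(A)$ is a self-bounding function of $X_1,\dots,X_M$.*
4. *$C_m(A)\le (n/m)\,C_n(A)$.*

**Proof.** (1) Monotonicity is immediate. For any $\delta>0$, the vectors $(h(X_i))_{i\le M}$ have a finite $\delta$-net in the maximum norm. Giving each $h$ the vector $a$ of its net point increases the value in (3) by at most $\delta$.

(2) For the upper bound take $a_{h,i}=h(X_i)$. For the lower bound, the expectation in (3) is an even convex function of the coefficient $\sqrt k$. It therefore does not increase when that coefficient is replaced by 1. Now use $\sigma_ia_{h,i}+|h(X_i)-a_{h,i}|\ge\sigma_ih(X_i)$.

(3) Define $Z_i$ like $Z$, with the $i$th summand deleted. By part 1 we may assume that $A$ is finite. Jensen's inequality in $\sigma_i$ gives $Z_i\le Z$, and the choice $a_{h,i}=0$ gives $Z\le Z_i+1$.

Let $\pi$ range over the joint laws of $\sigma$ and a random hypothesis $\tau\in A$, with $\sigma$ uniform. Then

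$$Z=\inf_a\max_\pi\ \mathbb E_\pi\sum_i\big[\sqrt k\,\sigma_ia_{\tau,i}+|\tau(X_i)-a_{\tau,i}|\big].$$

The objective is convex in $a$ and linear in $\pi$, and the laws $\pi$ form a compact convex set. Sion's minimax theorem allows us to exchange the two operations. Moreover, $\inf_a(ba+|w-a|)$ equals $bw$ if $|b|\le1$, and $-\infty$ otherwise. Hence

$$Z=\max\Big\{\sqrt k\sum_i\mathbb E_\pi\sigma_i\tau(X_i)\ :\ \big|\mathbb E_\pi[\sigma_i\mid\tau]\big|\le\frac1{\sqrt k}\ \text{ a.s., for all } i\Big\}. \tag{4}$$

A maximizer for $Z$ remains feasible for $Z_i$ when $\sigma_i$ is dropped. Thus $Z-Z_i\le\sqrt k\,\mathbb E_\pi\sigma_i\tau(X_i)$, and summing gives $\sum_i(Z-Z_i)\le Z$.

(4) As in part 3, deleting summands does not increase $Z$. Hence $km\,C_m(A)\le kn\,C_n(A)$. ∎

Formula (4) explains the name: the correlation between the selected hypothesis and each sign is clipped at $1/\sqrt k$. A minimax exchange between couplings and decompositions also appears in Liu and Zadik (2026).

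**Lemma 3.2.** *Fix a nonempty $A$, $m\le n$ and $x\ge1$. With probability at least $1-e^{-x}$,*

$$c^{-1}W_m(A,x)\le\hat W_m(A,x)\le cW_m(A,x),\qquad \sup_{h,g\in A}|(P-P_M)(\ell_h-\ell_g)|\le cW_m(A,x).$$

*Here $P_M$ uses all $M=km$ labels, including the hidden ones.*

**Proof.** We drop the arguments $A$ and $x$. Lemma 3.1 and (A4) give

$$\hat C_m\le2C_m+cx/M,\qquad C_m\le2\hat C_m+cx/M.$$

Consider the classes $\{\ell_h-\ell_g\}$ and $\{(h-g)^2\}$, with $h,g\in A$. Both contain zero, are bounded by 1, and have second moments at most $D^2$. By (A2), their expected uniform deviations are at most $cR_M(A)\le cC_m$. By (A3), both uniform deviations are at most

$$c\big(C_m+D\sqrt{x/M}+x/M\big).$$

This proves the last claim. It also gives $|\hat D_m^2-D^2|\le D^2/2+c(C_m+x/M)$. So each of $D$ and $\hat D_m$ is at most twice the other plus $c\sqrt{C_m+x/M}$. The first claim follows, since $\sqrt{(C_m+x/M)\,x/m}\le C_m+2x/m$. ∎

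The next proof chains robust estimates of increments, as in Bartl and Mendelson (2025). Our chain is built on the observed inputs, where all distances are known exactly. The part of the class that is costly to chain is left as an $L_1$ remainder.

**Theorem 3.3.** *There is a universal constant $c_0$ with the following property. Fix a nonempty $A\subseteq\mathcal H$, $m\le n$ and $x\ge1$. From $m$ groups one can construct $\Delta:A\to\mathbb R$, taking finitely many values, such that with probability at least $1-e^{-x}$,*

$$\sup_{h,g\in A}\big|\Delta(h)-\Delta(g)-L(h)+L(g)\big|\le c_0\hat W_m(A,x)\le cW_m(A,x). \tag{5}$$

**Proof.** Condition on all $M=km$ pairs. The revealed positions $I_1,\dots,I_m$ remain independent and uniform in their groups. Write

$$\|p\|_M^2=\frac1M\sum_ip_i^2,\qquad \Phi(p)=\frac1M\sum_i\ell(p_i,Y_i),\qquad \bar C=\hat C_m(A)+\frac2M.$$

*Decomposition.* Round each $h(X_i)$ down to a multiple of $1/M$. This gives vectors $w_h$, which form a finite set $T$. Choose a nearly optimal $a$ in (3), and one representative hypothesis for each $w\in T$. By Jensen's inequality, the resulting vectors $a_w$ satisfy

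$$\mathbb E_\sigma\max_{w\in T}\langle\sigma,a_w\rangle\le M\bar C/\sqrt k,\qquad \max_{w\in T}\|w-a_w\|_1\le M\bar C.$$

Apply (A6) to $\{a_w\}$. It gives vectors $z_w$ with $\|w-z_w\|_1\le cM\bar C$, whose Euclidean Gaussian width is at most $cM\bar C/\sqrt k$. Projecting them onto $[0,1]^M$ increases neither quantity. Therefore $V=\{z_w\}\subseteq[0,1]^M$ satisfies

$$\|w-z_w\|_M^2\le\frac1M\|w-z_w\|_1\le c\bar C,\qquad \omega(V)\le c\bar C\sqrt m, \tag{6}$$

where the width now refers to $\|\cdot\|_M$.

Take sets $V_s\subseteq V$ as in (A5), and fix $w_0\in T$. Since $T$ has finitely many possible values, these choices can be fixed in advance as functions of $T$. In particular, they do not depend on the revealed positions.

*One increment.* For $p,q\in[0,1]^M$ and $u>0$, put $\theta=\|p-q\|_M\sqrt{m/u}$ and

$$\delta_u(p,q)=\frac1m\sum_{j=1}^m\big[\ell(p_{I_j},Y_{I_j})-\ell(q_{I_j},Y_{I_j})\big]\,\mathbf 1\{|p_{I_j}-q_{I_j}|\le\theta\}.$$

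This uses only revealed labels, and it vanishes if $p=q$. Otherwise its mean differs from $\Phi(p)-\Phi(q)$ by at most $\|p-q\|_M^2/\theta$. The summands are bounded by $\theta$, and their variances sum to at most $m\|p-q\|_M^2$. By (A1), with probability at least $1-2e^{-u}$,

$$|\delta_u(p,q)-\Phi(p)+\Phi(q)|\le4\|p-q\|_M\sqrt{u/m}. \tag{7}$$

*Chaining.* Let $s_0$ be the least integer with $2^{s_0}\ge x$. For $s\ge s_0$, let $q_s(h)$ be a nearest point to $z_{w_h}$ in $V_s$, with ties broken by a fixed rule. Put $q_{s_0-1}(h)=w_0$ and

$$\Delta(h)=\sum_{s\ge s_0}\delta_{2^{s+2}}\big(q_s(h),q_{s-1}(h)\big).$$

The sum is finite because $V_s=V$ for large $s$. At level $s$ there are at most $2^{2^{s+1}}$ pairs. So (7) holds for all pairs and levels, except with probability

$$\sum_{s\ge s_0}2\cdot2^{2^{s+1}}e^{-2^{s+2}}\le ce^{-x}.$$

On this event, telescoping and (A5) give

$$|\Delta(h)-\Phi(z_{w_h})+\Phi(w_0)|\le\frac c{\sqrt m}\Big(\sqrt x\,\|z_{w_h}-w_0\|_M+\omega(V)\Big).$$

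By (6), $\|z_{w_h}-w_0\|_M\le\hat D_m(A)+1/M+c\sqrt{\bar C}$. The right side is therefore at most $c\hat W_m(A,x)$. The Lipschitz property and (6) also give $|\Phi(z_{w_h})-P_M\ell_h|\le c\bar C$.

Subtract the estimates for $h$ and $g$, which cancels $\Phi(w_0)$. Remove the conditioning and apply Lemma 3.2 to obtain (5). ∎

We now localize by successive elimination, an idea used by Koltchinskii and Panchenko (2000), Koltchinskii (2006) and Mendelson (2026). Each trial receives a failure probability proportional to the number of labels it uses. This avoids a logarithmic loss, and no fixed point or noise level needs to be known.

**Construction of the bound.** Fix $K\ge1$ and $x\ge1$. Put $\varepsilon_j=2^{-j}$, $A_0=\mathcal H$ and $\hat{\mathcal E}_0\equiv0$, and regard stage 0 as completed. Using the first $\lfloor n/2\rfloor$ groups, run stages $j=1,2,\dots$ as follows.

1. Set $A_j=\{h\in A_{j-1}:\hat{\mathcal E}_{j-1}(h)\le3K\varepsilon_{j-1}\}$.
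2. For $m=1,2,4,\dots$, perform a *trial*: apply Theorem 3.3 to $A_j$ on $m$ fresh groups, with parameter $x_m=x+\log(n/m)$.
3. Accept the first trial with $c_0\hat W_m(A_j,x_m)\le\varepsilon_j$. Complete the stage by setting $\hat{\mathcal E}_j=\Delta-\min_{A_j}\Delta$.

Stop when a trial requests more groups than remain. Let $J$ be the last completed stage, and put $\hat\varepsilon=\varepsilon_J$. Let $j(h)$ be the largest $j\le J$ with $h\in A_j$. Choose $\hat h\in A_J$ with $\hat{\mathcal E}_J(\hat h)=0$, and let $\hat L'$ be its empirical error on the other $\lceil n/2\rceil$ labeled samples. Define

$$\hat b=\Big(\sqrt{x/n}+\sqrt{\hat L'+2x/n}\Big)^2,\qquad B(h)=\hat b+\hat{\mathcal E}_{j(h)}(h)+\varepsilon_{j(h)}. \tag{8}$$

**Theorem 3.4.** *In the setting of Section 2, fix $K\ge1$ and $x\ge1$. With probability at least $1-3e^{-x}$, we have $\mathcal E(\hat h)\le\hat\varepsilon$, and every $h\in\mathcal H$ satisfies*

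$$|\hat{\mathcal E}_{j(h)}(h)-\mathcal E(h)|\le\varepsilon_{j(h)}\le\max\Big\{\frac{\mathcal E(h)}{2K},\hat\varepsilon\Big\}, \tag{9}$$

$$L(h)\le B(h)\le L(h)+\frac{\mathcal E(h)}K+6\hat\varepsilon+6\sqrt{\frac{L^*x}n}+\frac{12x}n. \tag{10}$$

*Suppose also that $\psi$ is sub-root, that $W_n(\mathcal H(\rho),x)\le\psi(\rho)$ for all $\rho>0$, and that $\varepsilon^*>0$ satisfies $\psi(K\varepsilon^*)\le\varepsilon^*$. Then, on the same event,*

$$\hat\varepsilon\le c\,\varepsilon^*. \tag{11}$$

**Proof.** The set and the size of each trial are determined by earlier groups. Given those groups, a trial of size $m$ violates (5) with probability at most $e^{-x}m/n$. The sizes sum to at most $n$. Hence (5) holds in every trial with probability at least $1-e^{-x}$. We work on this event.

*Proof of (9).* We claim that

$$\mathcal H(4K\varepsilon_j)\subseteq A_j\subseteq\mathcal H(8K\varepsilon_j)\quad(j\le J+1),\qquad \sup_{A_j}|\hat{\mathcal E}_j-\mathcal E|\le\varepsilon_j\quad(j\le J). \tag{12}$$

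Both statements hold for $j=0$. If the inclusions hold at a completed stage $j\ge1$, then $\inf_{A_j}L=L^*$, and (5) gives the second statement.

Now suppose that both statements hold at stage $j$. If $\mathcal E(h)\le2K\varepsilon_j$, then $h\in A_j$ and $\hat{\mathcal E}_j(h)\le3K\varepsilon_j$, so $h\in A_{j+1}$. Conversely, every $h\in A_{j+1}$ has $\mathcal E(h)\le4K\varepsilon_j$. This proves (12) by induction.

In particular, $\mathcal E(\hat h)\le\hat\varepsilon$. If $j(h)<J$, then $h\notin A_{j(h)+1}$, so $\mathcal E(h)>2K\varepsilon_{j(h)}$. This proves (9).

*Proof of (10).* Put $p=L(\hat h)$ and $\alpha=x/n$. The held-out samples are independent of $\hat h$. By (A1), $|\hat L'-p|\le2\sqrt{p\alpha}+\alpha$ except with probability $2e^{-x}$. Solving these two inequalities gives

$$p\le\hat b\le(\sqrt p+3\sqrt\alpha)^2.$$

Since $L^*\le p\le L^*+\hat\varepsilon$, it follows that

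$$L^*\le\hat b\le L^*+4\hat\varepsilon+6\sqrt{L^*\alpha}+12\alpha.$$

Together with (8) and (9), this proves (10).

*Proof of (11).* We have $x_m\le(n/m)x$. By Lemma 3.1, $W_m(A,x_m)\le(n/m)^2W_n(A,x)$. If $\varepsilon_j\ge\varepsilon^*$, then (5), (12) and the sub-root property show that every trial of stage $j$ satisfies

$$c_0\hat W_m(A_j,x_m)\le c\,(n/m)^2\psi(8K\varepsilon_j)\le c_1(n/m)^2\sqrt{\varepsilon_j\varepsilon^*},$$

with a universal $c_1\ge1$. The trial is therefore accepted whenever

$$m\ge m_j:=n\,(c_1^2\varepsilon^*/\varepsilon_j)^{1/4}.$$

Since $\varepsilon^*\ge x/n$, we have $m_j\ge1$. So stage $j$ requests fewer than $4m_j$ groups in total. For a sufficiently large universal $c_2\ge1$,

$$\sum_{j:\ \varepsilon_j\ge c_2\varepsilon^*}4m_j\le\frac{4n\,(c_1^2/c_2)^{1/4}}{1-2^{-1/4}}\le\frac n2.$$

The construction thus cannot stop during a stage with $\varepsilon_j\ge c_2\varepsilon^*$. Hence $\hat\varepsilon=2\varepsilon_{J+1}<2c_2\varepsilon^*$. ∎

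Under the variance condition (2), Theorem 3.4 takes a form directly comparable with (1).

**Corollary 3.5.** *Assume (2), and let $r>0$ satisfy*

$$C_n(\{h:L(h)\le\rho\})\le\sqrt{r\rho}\qquad\text{for all }\rho\ge r. \tag{13}$$

*Then, with probability at least $1-3e^{-x}$, every $h\in\mathcal H$ satisfies*

$$L(h)\le B(h)\le\Big(1+\frac1K\Big)L(h)+cK\Big(r+\frac xn\Big). \tag{14}$$

**Proof.** Put $s=r+x/n$. By (2) and (13), we may take $\psi(\rho)=4\sqrt{s(L^*+\rho+s)}$. The value $\varepsilon^*=32(\sqrt{sL^*}+Ks)$ satisfies $\psi(K\varepsilon^*)\le\varepsilon^*$. Insert (11) into (10). Then use $c\sqrt{sL^*}\le L^*/K+c^2Ks/4$ and $\mathcal E(h)+L^*=L(h)$. ∎

## 4. Comparison with the Local Rademacher Complexity

For $k=1$, Lemma 3.1 shows that the clipped and the ordinary complexities coincide. For general $k$, we separate the roles of the two sample sizes through

$$\Gamma_n(A)=\inf_{G\subseteq L_2}\Big\{\frac{\omega(G)}{\sqrt n}+\sup_{h\in A}\inf_{g\in G}P|h-g|\Big\}.$$

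Here $L_2$ refers to the input distribution. This quantity is at most $\omega(A)/\sqrt n$, the complexity term of Bartl and Mendelson (2025). It is finite even when $\omega(A)$ is infinite.

**Theorem 4.1.** *For every nonempty $A\subseteq\mathcal H$,*

$$C_n(A)\le c\,\Gamma_n(A)+2R_N(A)\qquad\text{and}\qquad \Gamma_n(A)+R_N(A)\le cR_n(A). \tag{15}$$

**Proof.** For the first inequality, Lemma 3.1 allows us to assume that $A$ is finite. It then suffices to consider a finite set $G=\{g_h:h\in A\}$ with $P|h-g_h|\le\delta$ for all $h$. By (A5),

$$g_h=g_0+\sum_{s\ge1}f_{s,h},\qquad \sum_{s\ge1}2^{s/2}\|f_{s,h}\|_2\le c\,\omega(G).$$

The sums are finite, and level $s$ contains at most $2^{2^{s+1}}$ distinct functions. Define

$$\bar f_{s,h}=f_{s,h}\,\mathbf 1\big\{|f_{s,h}|\le\|f_{s,h}\|_2\sqrt{n/2^s}\big\},\qquad a_h=g_0+\sum_{s\ge1}\bar f_{s,h}.$$

Since $P|f_{s,h}-\bar f_{s,h}|\le\|f_{s,h}\|_2\sqrt{2^s/n}$, we have $P|h-a_h|\le\delta+c\,\omega(G)/\sqrt n$.

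Let $u\ge4$. By (A1) and $n\le N$,

$$\Big|\frac1N\sum_{i\le N}\sigma_i\bar f_{s,h}(X_i)\Big|\le2u\|f_{s,h}\|_2\sqrt{2^s/N}$$

except with probability $2e^{-u2^s}$. A union bound over all functions and levels has failure probability at most $ce^{-u}$. Summing over $s$ and integrating in $u$ gives $R_N(\{a_h\})\le c\,\omega(G)/\sqrt N$. By (A2),

$$\mathbb E\sup_hP_N|h-a_h|\le\sup_hP|h-a_h|+2R_N(A)+2R_N(\{a_h\}).$$

Use $a_{h,i}=a_h(X_i)$ in (3), and note that $\sqrt{k/N}=1/\sqrt n$. We obtain $C_n(A)\le\delta+c\,\omega(G)/\sqrt n+2R_N(A)$, which proves the first inequality.

For the second, splitting the sample into $k$ blocks gives $R_N(A)\le R_n(A)$. Fix $h_0\in A$ and let

$$\mathcal F=\{h-h_0-P(h-h_0):h\in A\}.$$

By (A2), $\mathbb E\sup_{\mathcal F}|P_nf|\le4R_n(A)$. By (A7) and (A5), $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$, where

$$\omega(\mathcal F_1)\le c\sqrt n\,R_n(A),\qquad \sup_{f\in\mathcal F_2}P|f|\le cR_n(A).$$

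For each $h\in A$, the Khintchine and Cauchy–Schwarz inequalities give

$$R_n(A)\ge\frac1{2n}\mathbb E\Big|\sum_{i\le n}\sigma_i(h-h_0)(X_i)\Big|\ge\frac{P|h-h_0|}{2\sqrt{2n}}.$$

Hence $b=\sup_h|P(h-h_0)|\le3\sqrt n\,R_n(A)$. The set $G=h_0+\mathcal F_1+[-b,b]$ has width at most $\omega(\mathcal F_1)+b$. It therefore shows that $\Gamma_n(A)\le cR_n(A)$. ∎

**Corollary 4.2.** *In Cases I and II, let $r^*>0$ satisfy*

$$R_n\big(\{\alpha\ell_h:\alpha\in[0,1],\ h\in\mathcal H,\ P(\alpha\ell_h)^2\le r^*\}\big)\le r^*,$$

*as the classical fixed point of the star-shaped loss class does. Then (13) and (14) hold with $r=cr^*$.*

**Proof.** Let $\rho\ge r^*$ and $\alpha=\sqrt{r^*/\rho}$. If $L(h)\le\rho$, then $P(\alpha\ell_h)^2\le r^*$. Hence $R_n(\{h:L(h)\le\rho\})\le r^*/\alpha=\sqrt{r^*\rho}$. Apply (15). ∎

## 5. Gain and optimality in binary classification

In this section the hypotheses are $\{0,1\}$-valued and the loss is the 0–1 loss. Theorem 5.1 identifies the part of the bound due to the labels and gives a matching lower bound. Theorem 5.2 exhibits the gain over (1) and shows that the part due to the total sample size cannot be removed in general.

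Fix the input distribution $\nu$. Let $d(h,g)=\nu(h\ne g)$, and let $\mathcal B(h,s)$ be the closed $d$-ball in $\mathcal H$. Let $\mathcal N(\varepsilon)$ be the supremum of the sizes of subsets of $\mathcal H$ whose pairwise distances lie in $(\varepsilon/4,\varepsilon]$. The local entropy fixed point is

$$\eta_n=\sup_{\varepsilon>0}\min\Big\{\varepsilon,\frac{\log\mathcal N(\varepsilon)}n\Big\}.$$

Let $r_N>0$ be any number such that

$$R_N(\mathcal B(h,s))\le\sqrt{r_Ns}\qquad\text{for all }h\in\mathcal H,\ s\ge r_N.$$

This is a Local Rademacher fixed point at the *total* sample size. Any positive $r_N\ge R_N(\mathcal H)$ is admissible.

We say that $\mu$ has margin $t\in(0,1]$ if some $h^*\in\mathcal H$ satisfies $\mathbb P(Y=h^*(X)\mid X)\ge(1+t)/2$ almost surely. Local entropy rates under this condition are known when $\nu$ is given (Zhivotovskiy, 2017), and the lower bound below is the standard testing argument. The construction of Section 3 certifies such a rate without knowing $\nu$ or $t$.

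**Theorem 5.1.** *Fix $\mathcal H$ and $\nu$.*

1. *If $\mu$ has margin $t$ and $K=1$, then with probability at least $1-3e^{-x}$,*
$$\mathcal E(\hat h)\le\hat\varepsilon\le\frac ct\Big(\eta_n+r_N+\frac xn\Big).$$
2. *If $\eta_n>0$, there is $t\in(0,1/2]$ with the following property. For every learning rule with $n$ labeled samples, even one that knows $\nu$ and $t$, some $\mu$ with marginal $\nu$ and margin $t$ makes its excess error larger than $\eta_n/(128t)$ with probability at least $0.15$.*

**Proof.** (1) Put $\bar r=\eta_n+r_N+x/n$. Let $s\ge\bar r$ and $s_j=2^{-j}s$, and let $l$ be the first index with $s_l\le\bar r$. For $j<l$, a maximal separated subset shows that a ball of radius $s_j$ is covered by at most $\mathcal N(2s_j)\le e^{n\bar r}$ balls of radius $s_{j+1}$.

Starting from $G_0=\{h^*\}$, we obtain $s_j$-covers $G_j$ of $\mathcal B(h^*,s)$ with $\log|G_j|\le jn\bar r$. Each point of $G_j$ is within $s_{j-1}$ of a parent in $G_{j-1}$. Since $d$ is the squared $L_2$ distance,

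$$\omega(G_l)\le\sum_{j=1}^l\sqrt{2s_{j-1}\log|G_j|}\le c\sqrt{n\bar rs}.$$

Since $d$ is also the $L_1$ distance, $\Gamma_n(\mathcal B(h^*,s))\le c\sqrt{\bar rs}$. By (15), $W_n(\mathcal B(h^*,s),x)\le c\sqrt{\bar rs}$.

The margin condition gives $\mathcal H(\rho)\subseteq\mathcal B(h^*,\rho/t)$. Apply Theorem 3.4 with $\psi(\rho)=c\sqrt{\bar r(\rho/t+\bar r)}$ and with $\varepsilon^*$ a large constant multiple of $\bar r/t$.

(2) Choose $\varepsilon$ and a finite set $F\subseteq\mathcal H$, with pairwise distances in $(\varepsilon/4,\varepsilon]$, such that $\min\{\varepsilon,\log|F|/n\}\ge\eta_n/2$. Put

$$t^2=\min\Big\{\frac14,\frac{\log|F|}{8n\varepsilon}\Big\},$$

so that $t^2\varepsilon\ge\eta_n/16$. For $h\in F$, let the label be $h(X)$, flipped independently with probability $(1-t)/2$. The Kullback–Leibler divergence between any two of the resulting data distributions is at most

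$$n\varepsilon t\log\frac{1+t}{1-t}\le4n\varepsilon t^2\le\frac12\log|F|.$$

Unlabeled samples contribute nothing to it. For an output classifier $\hat g$, the events $\{d(\hat g,h)\le\varepsilon/8\}$, $h\in F$, are disjoint. By (A8), for some $h$ the corresponding event fails with probability at least $1/(2e+1)>0.15$. The excess error is then $t\,d(\hat g,h)>t\varepsilon/8\ge\eta_n/(128t)$. ∎

Thus, for every class and marginal with $r_N+x/n=O(\eta_n)$, the coefficient of $1/t$ in part 1 is optimal up to a constant.

The next example is in the spirit of the separations between known and unknown marginals due to Dudley, Kulkarni, Richardson, and Zeitouni (1994) and Darnstädt, Simon, and Szörényi (2013).

**Theorem 5.2.** *Let $v$ be an integer with $4\le v\le N$. There are a finite class $\mathcal H$ and distributions $\mu_{p,\theta}$, indexed by $p$ in a finite set and $\theta\in(0,1]$, that have $L^*=0$ and the following properties.*

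1. *For all $p$ and $\theta$, condition (13) holds with $r=4(1/n+v/N)$. Also, $\eta_n\le1/n$ and $r_N=\theta$ is admissible.*
2. *For some $p$ and $\theta$, with probability at least $1/2$ there is $h\in\mathcal H$ with*
$$\hat L_n(h)=0,\qquad L(h)\ge\min\Big\{\frac12,\frac v{16n}\Big\}.$$
3. *For $\theta=v/(16N)$, every learning rule has expected error at least $\theta/8$ under some $\mu_{p,\theta}$, even if all $n_l+n_u$ samples are labeled.*

**Proof.** Let $\mathbb F$ be a field whose size $q\ge16N^2$ is a power of two. Split it into halves $I$ and $I'$, and fix a bijection $i\mapsto i'$ from $I$ to $I'$. Fix $\beta:\mathbb F\to\{0,1\}$ taking each value equally often. Let $\mathcal X=\{*\}\cup(I\times\mathbb F)$. For each polynomial $p$ of degree less than $v$, define

$$h_p(*)=0,\qquad h_p(i,z)=\beta(p(i'))\,\mathbf 1\{z=p(i)\}.$$

Under $\mu_{p,\theta}$, the input is $*$ with probability $1-\theta$. Otherwise it is $(i,p(i))$, with $i$ uniform on $I$. The label is $h_p(X)$.

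(1) Put $b=Ph_p$. Distinct polynomials agree at fewer than $v$ points. So every $g\ne h_p$ equals 1 at no more than $v-1$ points of the support. Consequently $Pg\le2v/q$ and $L(g)\ge b-2v/q$.

Among $N$ inputs, the expected number of coinciding pairs different from $*$ is at most 1. Hence $\mathbb E\max_{g\ne h_p}P_Ng\le v/N$.

If $\{h:L(h)\le\rho\}=\{h_p\}$, its complexity is zero. Otherwise $b\le\rho+1/n$. In (3), take $a_{h_p,i}=h_p(X_i)$, and take $a_{g,i}=0$ for $g\ne h_p$. For $\rho\ge r$ this gives

$$C_n(\{h:L(h)\le\rho\})\le\sqrt{\frac bn}+\frac vN\le\sqrt{\frac\rho n}+\frac1n+\frac vN\le\sqrt{r\rho}.$$

The hypotheses other than $h_p$ are within $4v/q\le1/(4n)$ of each other. Thus $\mathcal N(\varepsilon)\le2$ for $\varepsilon\ge1/n$, and $\eta_n\le1/n$. Finally, $R_N(\mathcal H)\le\theta$ because all hypotheses vanish at $*$.

(2) Let $p$ be constant with $\beta(p)=1$, so that $b=\theta$. Take $\theta=\min\{1,v/(8n)\}$. By Markov's inequality, with probability at least $1/2$ at most $v/4$ labeled inputs differ from $*$. Some polynomial $\tilde p\ne p$ of degree less than $v$ then agrees with $p$ at all the corresponding points $i$ and $i'$. It satisfies $\hat L_n(h_{\tilde p})=0$ and $L(h_{\tilde p})\ge\theta(1-2v/q)\ge\theta/2$.

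(3) Draw $p$ uniformly, so that its values at any $v$ distinct points are independent and uniform. Since $n_l+n_u<2N$, with probability at least $1/2$ at most $v/4$ inputs differ from $*$.

On this event, a test input is $(i,p(i))$ with an unseen index $i$ with probability at least $\theta/2$. Given the indices, the data and the test input depend on at most $v/2+1\le v-1$ values of $p$, and $p(i')$ is not among them. The test label is therefore a fair coin. The expected error, averaged over $p$, is at least $\theta/8$. ∎

For instance, take $v=n\ge4$ and $N=n^2$. By part 1 and Corollary 3.5, with probability at least $1-3e^{-x}$,

$$L(h)\le B(h)\le\Big(1+\frac1K\Big)L(h)+\frac{cKx}n\qquad\text{for all }h\in\mathcal H.$$

In contrast, consider any inequality $L(h)\le\kappa\hat L_n(h)+\xi$ that holds for all $h$, with $\xi$ independent of $h$. On the event of part 2 it requires $\xi\ge1/16$, however $\xi$ is computed from the labeled and unlabeled samples. No refinement of the complexity term or of the constants in (1) can therefore match the new bound on this example.

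## 6. Conclusions

For bounded Lipschitz losses, unlabeled samples allow the Rademacher term of a local risk bound to be moved from the labeled sample size to the total sample size. The resulting bound is fully empirical and holds for all hypotheses at once. In binary classification its fixed point is never of larger order than the classical one, and the additive term can be smaller by a factor of order $n_l$.

The constant $c_0$ is inherited from (A5) and (A6), and we have not evaluated it. At small sample sizes the bound of Oneto et al. (2015) may be numerically smaller. The minimum of the two bounds is valid once their failure probabilities are added. Obtaining small constants and an efficient implementation for specific classes remains open.

## Appendix A. Auxiliary results

Statements (A1)–(A4) can be found in Boucheron, Lugosi, and Massart (2013). The classes in (A2), (A3) and (A7) are countable.

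**(A1) Bernstein's inequality.** Let $\xi_i$ be independent, with $|\xi_i-\mathbb E\xi_i|\le b$ and $\sum_i\operatorname{Var}\xi_i\le v$. With probability at least $1-2e^{-u}$,
$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le\sqrt{2vu}+bu/3.$$

**(A2) Symmetrization and contraction.** For either sign, $\mathbb E\sup_{\mathcal F}\pm(P-P_M)f\le2R_M(\mathcal F)$. Applying a $\kappa$-Lipschitz function to each coordinate multiplies $\hat R_M$ by at most $\kappa$. The function may depend on the coordinate.

**(A3) Talagrand's inequality.** Suppose that $|f|\le1$ and $Pf^2\le D^2$ on $\mathcal F$, and let $S=\sup_{\mathcal F}|(P-P_M)f|$. With probability at least $1-e^{-x}$,
$$S\le c\big(\mathbb ES+D\sqrt{x/M}+x/M\big).$$

**(A4) Self-bounding functions.** A nonnegative function $Z$ of independent variables is self-bounding if there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. In that case $|Z-\mathbb EZ|\le\sqrt{2x\,\mathbb EZ}+2x/3$ with probability at least $1-2e^{-x}$.

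**(A5) Majorizing measures** (Talagrand, 2021). For a subset $V$ of a Hilbert space, let
$$\gamma_2(V)=\inf\sup_{z\in V}\sum_{s\ge0}2^{s/2}\operatorname{dist}(z,V_s),$$
where the infimum is over sets $V_s\subseteq V$ with $|V_0|=1$ and $|V_s|\le2^{2^s}$. Then $c^{-1}\omega(V)\le\gamma_2(V)\le c\,\omega(V)$. For finite $V$ the infimum is attained, with $V_s=V$ for all large $s$. We also use that a 1-Lipschitz map does not increase $\omega$, and that $\omega(V)\le\sqrt{2\log|V|}\,\max_{z\in V}\|z\|$.

**(A6) Bernoulli theorem** (Bednorz & Latała, 2014). Every bounded nonempty $T\subseteq\mathbb R^M$ is contained in a sum $T_1+T_2$ with
$$\sup_{w\in T_1}\|w\|_1+\omega(T_2)\le c\,\mathbb E_\sigma\sup_{w\in T}\langle\sigma,w\rangle.$$

**(A7) Decomposition of empirical processes** (Bednorz & Martynek, 2022; see also Talagrand, 2021). Let $\mathcal F$ be a uniformly bounded class of mean-zero functions, and let $S=\mathbb E\sup_{\mathcal F}|P_nf|$. Then $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$, where, with $\gamma_2$ computed in $L_2$,
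$$\gamma_2(\mathcal F_1)\le c\sqrt n\,S,\qquad \mathbb E\sup_{f\in\mathcal F_2}P_n|f|\le cS.$$

**(A8) Birgé's inequality** (Massart, 2007). Let $Q_1,\dots,Q_l$, with $l\ge2$, be probability measures whose pairwise Kullback–Leibler divergences are at most $\kappa$. For disjoint events $E_1,\dots,E_l$,
$$\min_iQ_i(E_i)\le\max\Big\{\frac{2e}{2e+1},\frac\kappa{\log l}\Big\}.$$
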